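# Finite and Infinite Systems of Equivalence Rules in Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two tanh nets with one hidden layer have the same input-output map only if a few local rules turn one into the other. We ask which other activations admit a finite complete system of such rules. We show that every continuous piecewise linear or piecewise polynomial activation does, although the rules can be arbitrarily large already for sigmoids with four breakpoints. Every odd or even piecewise rational activation also has a finite system. Without parity this fails: if $\tau$ is Elliott's function or tanh, and $0<\lambda\neq1$, then $\tau(x)+\tau(\lambda x+1)$ has a finite system exactly when $\lambda$ or $1/\lambda$ is an algebraic integer.

## 1 Sketch of the background

Sussmann [9] showed that three reductions and two symmetries explain every input-output (I-O) equivalence between tanh nets with one hidden layer. Each of these operations involves at most two hidden nodes, however large the nets are.

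Elmohamed and Fox [4] studied this result for piecewise rational and piecewise linear activations. They concluded that uniqueness of the weights holds for their piecewise rational sigmoids and fails for $\mathrm{clip}(x)=\max(-1,\min(1,x))$. They also asserted that all odd or even piecewise rational functions have the independence property behind uniqueness, and suggested that the parity assumption is too strong. The assertion needs an exception, since clip is itself odd and piecewise rational.

A failure of uniqueness shows only that Sussmann's list of operations is incomplete. It leaves open whether a longer list would be complete.

## 2 The main objectives

We address two questions.

1. Does every piecewise rational activation have a finite list of local rules accounting for all its I-O equivalences?
2. Does every piecewise linear activation have such a list? If so, how large must the rules be?

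The answer to the first is no (Theorem 1). With Elliott's function $\sigma_p(x)=x/(1+|x|)$, the increasing $C^1$ sigmoid
$$\tfrac12\big(\sigma_p(2x)+\sigma_p(3x+1)\big) \tag{1}$$
has no finite list. Replacing 3 by 4 gives a sigmoid that has one.

The answer to the second is yes, for splines of any degree, with rules whose size does not depend on the number of inputs (Theorem 2). Consequently, every odd or even piecewise rational activation has a finite list (Corollary 6.6). The size of the rules cannot be bounded in terms of the number of pieces (Theorem 3).

## 3 Some Background on Nets and Rules

### 3.1 Notation and Definitions

A net with $m$ inputs and activation $\sigma$ computes
$$N(x)=c_0+\sum_i c_i\,\sigma(\gamma_i(x)),\qquad x\in\mathbb R^m,$$
where the $\gamma_i$ are affine. An injective output activation would not change which nets are equivalent, and several outputs can be treated one at a time.

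We always allow nodes to be permuted, nodes of weight zero to be deleted, constant nodes to be absorbed into $c_0$, and nodes with equal $\gamma_i$ to be merged. The inverse operations are allowed too. A net is then a constant together with a formal linear combination of distinct nonconstant affine functions. The *size* of a formal combination is its number of terms.

**Definition 3.1** A continuous function on $\mathbb R$ is *piecewise rational* if it is rational on each of finitely many intervals covering $\mathbb R$. It is a *spline* if the pieces are polynomials. □

**Definition 3.2** An *identity* of $\sigma$ is a formal combination for which $\sum c_i\sigma(\gamma_i)$ is constant. A *$B$-move* adds to a net an identity of size at most $B$ and corrects $c_0$.

The *rule size* $\beta(\sigma)$ is the least $B$ such that, for every $m$, any two I-O equivalent nets are connected by $B$-moves. Equivalently, it is the least $B$ such that identities of size at most $B$ span all identities. We call $\sigma$ *finitely based* if $\beta(\sigma)<\infty$. □

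**Remark 3.3** A finite complete list of rules, each exchanging a fixed number of hidden nodes, gives $\beta(\sigma)<\infty$. Conversely, an identity of size at most $B$ involves at most $B$ linear forms of the input. For piecewise rational $\sigma$, the Tarski–Seidenberg theorem describes all such identities by finitely many polynomial equations and inequalities in the weights. Thus $\beta(\sigma)<\infty$ gives a finite list in the literal sense. □

### 3.2 Short Relations

We call formal combinations *short* if their sizes are bounded by a constant depending only on $\sigma$. A family of vectors *has short relations* if its linear relations are spanned by short ones. We will use a linear version of Tietze's change of generators.

**Observation 3.4** Let $(v_s)$ and $(u_t)$ be families in a real vector space, and let $U$ be the span of the $u_t$. Suppose that:

- (i) $(u_t)$ has short relations;
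- (ii) every $u_t$ is a short combination of the $v_s$;
- (iii) every formal combination of the $v_s$ with value in $U$ is a sum of short ones whose values are short combinations of the $u_t$.

Then $(v_s)$ has short relations.

*Proof.* Let $R$ be the linear substitution that replaces each $u_t$ by its expression from (ii). Write a relation among the $v_s$ as $\rho=\sum\rho_i$ according to (iii). Let $\eta_i$ be a short combination of the $u_t$ with the same value as $\rho_i$. Then
$$\rho=\sum_i(\rho_i-R\eta_i)+R\Big(\sum_i\eta_i\Big).$$
Each $\rho_i-R\eta_i$ is a short relation. Also $\sum\eta_i$ is a relation among the $u_t$, so (i) and (ii) handle the last term. **QED**

## 4 Synopsis of Earlier Results

**Definition 4.1** A nonconstant affine function is *positive* if the first nonzero coefficient of its linear part is positive. We say $\tau$ has *property (P)* if the functions $\tau(\gamma)$, with $\gamma$ positive, are linearly independent modulo constants. □

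It suffices to check (P) for $m=1$. Indeed, finitely many distinct positive functions stay distinct and positive on a generic line of direction $(1,\varepsilon,\varepsilon^2,\dots)$, for small $\varepsilon>0$.

For odd $\tau$, property (P) is the independence property of Albertini, Sontag and Maillot [1]. An odd or even function with (P) has rule size 2, the only rule being the sign flip. Sussmann [9] proved (P) for tanh.

Kůrková and Kainen [6] studied functional equations of an activation that obstruct uniqueness. The closest work to ours is that of Vlačić and Bölcskei [11], whose *affine symmetries* are the minimal one-input identities. Their theory allows all of these, of every size, as moves. They construct activations with a prescribed long identity among translates [11, Proposition 3], but the activation depends on the identity.

For ReLU, Ramakrishnan [8] classifies the symmetries of shallow nets, and Zhang and Bölcskei [12] give a complete calculus for deep nets. We know of no earlier finite basis theorem for general piecewise linear activations, and of no activation previously shown to lack a finite basis.

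## 5 Piecewise Rational Nets

### 5.1 Why look at activations without parity?

Apart from splines, odd and even activations behave like tanh. We record this using the extreme breakpoint and extreme pole arguments of [4] and [1].

**Observation 5.1** A piecewise rational $\tau$ that is not a spline has property (P).

*Proof.* Suppose $\sum c_i\tau((x-t_i)/a_i)$ is constant, with $c_i\ne0$, $a_i>0$, and the pairs $(a_i,t_i)$ distinct. Let $(a_1,t_1)$ be the lexicographically largest pair. The *jump* at a breakpoint means the difference of the two rational functions meeting there.

*First case: the jump of $\tau$ at some $\theta$ has a pole $p\in\mathbb C$.* Continuity gives $p\neq\theta$. Choose $(\theta,p)$ to maximize $|p-\theta|$, and then $\theta$. If another such pair $(\theta',p')$, or the same one, satisfies
$$(t_i+a_i\theta',\,t_i+a_ip')=(t_1+a_1\theta,\,t_1+a_1p),$$
then maximality forces $a_i=a_1$, then $|p'-\theta'|=|p-\theta|$, and then $t_i=t_1$. Hence the jump of the sum at $t_1+a_1\theta$ has a pole, a contradiction.

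*Second case: all jumps are polynomials.* All pieces then have the same poles. There is at least one, and by continuity none is real. Choose the pole $p$ with largest imaginary part, and then largest real part. Among the rightmost pieces of the terms, only the first has a pole at $t_1+a_1p$. This is again a contradiction. **QED**

In particular, $\sigma_p$ and the functions $\sigma_k$ of [4] have (P).

### 5.2 Definitions and Observations

Fix an odd function $\tau$ with (P), and real numbers $b,c\neq0$ and $0<\lambda\neq1$. Put
$$\sigma(x)=\tau(x)+c\,\tau(\lambda x+b),\qquad \xi=1/\lambda. \tag{2}$$

**Definition 5.2** Let $G$ be the group of maps $Z\mapsto\lambda^h(Z+y)$, with $h\in\mathbb Z$ and $y\in\mathbb Z[\lambda,\xi]$. It is generated by $Z\mapsto\lambda Z$ and $Z\mapsto\lambda Z+1$. Its Cayley graph $\Gamma$ has vertices $(h,y)$ and edges
$$(h-1,y)\longrightarrow(h,\,y+\varepsilon\xi^h),\qquad\varepsilon\in\{0,1\}.$$
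We call $h$ the *height*. The *cycle space* consists of the finite real combinations of edges with zero boundary. □

**Observation 5.3** We have $\beta(\sigma)\le B$ if and only if cycles of length at most $B$ span the cycle space of $\Gamma$.

*Proof.* For a positive affine function $z$,
$$\sigma(z)=\tau(z)+c\,\tau(\lambda z+b),\qquad -\sigma(-z)=\tau(z)+c\,\tau(\lambda z-b).$$
The possible hidden nodes therefore correspond bijectively to the edges $z\to\lambda z\pm b$ of a graph on the positive affine functions.

In the coordinate $Z=\big(z-b/(\lambda-1)\big)/(2b)$, these two maps become the generators of $G$. Since $G$ acts freely on nonconstant affine functions, every component is a copy of $\Gamma$.

For a vertex $z$ of height $h$, put $\varphi(z)=(-c)^h\tau(z)$. Up to a nonzero factor, the node belonging to the edge $z\to z'$ computes $\varphi(z)-\varphi(z')$. By (P), the rescaled identities are exactly the combinations of edges with zero boundary. Finally, such a combination on at most $B$ edges is a combination of cycles of length at most $B$. **QED**

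For example, when $\lambda=2$ and $b=c=1$, a hexagon in $\Gamma$ gives
$$\sigma(x)+\sigma(-x)+\sigma(2x)+\sigma(-2x)+\sigma(2x-1)+\sigma(-2x-1)=0.$$

### 5.3 Finite Bases and Algebraic Integers

The criterion for $G$ to be finitely presented is due to Bieri and Strebel [2], as is the idea of cutting such a group by height. We give a direct argument, with real coefficients and an explicit witness.

**First:** Suppose that some $\mu\in\{\lambda,\xi\}$ is an algebraic integer. Let $x_1,\dots,x_n$ be the translations by a $\mathbb Z$-basis of $\mathbb Z[\mu]$, and let $s$ be multiplication by $\mu$. These generate $G$. Impose the relations that the $x_i$ commute and that each $sx_is^{-1}$ is the appropriate word in the $x_j$.

Every word then reduces to $s^{-k}xs^l$, with $k,l\geq0$ and $x\in\mathbb Z^n$. This acts trivially only if $k=l$ and $x$ is trivial. So $G$ is finitely presented, and hence also finitely presented on the two generators of Definition 5.2. Translates of the finitely many relators span the cycle space.

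**Second:** Suppose that neither $\lambda$ nor $\xi$ is an algebraic integer. Fix $B\geq1$ and put
$$H^+=\sum_{h\ge1}\mathbb Z\xi^h,\qquad H^-=\sum_{h\le B}\mathbb Z\xi^h,\qquad p=\xi^{B+1}.$$
If $p\in H^-$, then $\xi$ is an algebraic integer. If $1\in H^+$, then $\lambda$ is one. Hence $p\notin H^-$ and $1\notin H^+$. Since $p\in H^+$, also $p+1\notin H^+$.

Let $\chi$ be the indicator function of $H^+\cap H^-$. To the edge $(h-1,y)\to(h,y')$ assign
$$\omega=\begin{cases}\chi(y')-\chi(y)&h\ge1,\\0&h\le0.\end{cases}$$
For $1\le h\le B$ we have $\xi^h\in H^+\cap H^-$. Thus $\omega=0$ whenever $h\le B$.

A cycle of length at most $B$ has either all heights at least $0$ or all heights at most $B$. The signed sum of $\omega$ along it is zero: in the first case it telescopes, and in the second every term vanishes.

Now consider a closed walk
$$(0,0)\rightsquigarrow(0,p)\rightsquigarrow(0,p+1)\rightsquigarrow(0,1)\rightsquigarrow(0,0).$$
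The first and third legs rise to height $B+1$ and return, using $\varepsilon=1$ on just one top edge. The second and fourth descend to height $-1$ and return. The walk has $4B+8$ edges, and its sum is
$$\chi(p)-\chi(0)+\chi(1)-\chi(p+1)=-1.$$
It is therefore outside the span of the cycles of length at most $B$.

With Observation 5.3, the two cases prove:

**Theorem 1** *Let $\tau$ be odd with property (P), for instance $\sigma_p$, $\sigma_k$ or tanh. The activation (2) is finitely based if and only if $\lambda$ or $1/\lambda$ is an algebraic integer. Otherwise, for every $B$, some one-input net with at most $4B+8$ hidden nodes computes zero but cannot be turned into the empty net by $B$-moves.* ∎

After rescaling, the sigmoid (1) is the case $\lambda=3/2$.

## 6 Piecewise Linear and Spline Nets

### 6.1 Why is clip not enough?

With one input, the second derivative of a clip node is a multiple of a difference of two point masses. The nodes are thus edges of the complete graph on $\mathbb R$, and sign flips and triangles span all identities.

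For more breakpoints there is no such graph. Nor can we translate everything into clip nets and back: we will meet piecewise linear sigmoids whose nets cannot compute clip at all.

The proof has two parts. We first show that all finite differences of high enough order can be built from boundedly many nodes. Modulo these, only finitely many moments remain, and Hilbert's basis theorem controls their relations.

### 6.2 Definitions and Observations

**Definition 6.1** For a $\mathbb Q$-vector space $V$, let $\mathbb R[V]$ be the algebra with basis $[v]$, $v\in V$, and product $[v][v']=[v+v']$. Let $I_V^e$ be the span of the elements
$$u(y;h_1,\dots,h_e)=[y]\prod_{i=1}^e([h_i]-1).$$
Regard $W=\mathbb R\otimes_{\mathbb Q}V$ as a real vector space through its first factor, and put $\hat v=1\otimes v$. The $n$th *moment* is
$$M_n\Big(\sum c_i[v_i]\Big)=\sum c_i\,\hat v_i^{\otimes n}\in W^{\otimes n}.$$
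Tensor powers are taken over $\mathbb R$. □

The following facts are standard algebra.

**Observation 6.2** Let $e\ge1$.

- (a) The map $(M_0,\dots,M_{e-1})$ has kernel $I_V^e$. Its image consists of all tuples of symmetric tensors.
- (b) The relations among the $u(y;h_1,\dots,h_e)$ are spanned by relations with at most three terms.

*Proof.* Any finite subset of $V$ lies in a lattice with a $\mathbb Q$-independent basis $b_1,\dots,b_k$. The algebra of this lattice is the ring of Laurent polynomials in $X_i=[b_i]$. Put $z_i=X_i-1$.

(a) The coordinates of $M_n(f)$ with respect to the $\hat b_i$ are the $n$th derivatives of $f(\exp s_1,\dots,\exp s_k)$ at $s=0$. This substitution identifies the Laurent ring modulo $(z_1,\dots,z_k)^e$ with $\mathbb R[s]/(s_1,\dots,s_k)^e$. Both claims follow.

(b) Work modulo symmetry in the $h_i$ and the relations
$$u(y;h+h',\dots)=u(y;h,\dots)+u(y+h;h',\dots).$$
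These imply $u(y;0,\dots)=0$ and $u(y;-h,\dots)=-u(y-h;h,\dots)$. So every increment can be reduced to one of the $b_i$.

A relation now takes the form $\sum_\mu f_\mu\langle\mu\rangle$. Here $\mu$ runs over the monomials of degree $e$ in the $z_i$, $\langle\mu\rangle$ is the corresponding formal symbol, and the Laurent polynomial $f_\mu$ acts by translations. After an overall translation, all $f_\mu$ lie in $\mathbb R[z]$.

Expanding the increment $b_i+b_j$ in both orders gives $z_i\langle z_j\nu\rangle=z_j\langle z_i\nu\rangle$ for every monomial $\nu$ of degree $e-1$. Hence, for a monomial $\mu'$, the class of $\mu'\langle\mu\rangle$ depends only on $\mu'\mu$. Since $\sum f_\mu\mu=0$, the class of the relation is zero. **QED**

Now let $\sigma$ be a spline of degree at most $D$ that is not a polynomial. Write
$$\sigma(x)=\text{polynomial}+\sum_{j=1}^L\sum_{r\in S}\alpha_{jr}(x-\theta_j)_+^{D-r},$$
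where the $\theta_j$ are distinct, $S\subseteq\{0,\dots,D-1\}$, and each $r\in S$ has some $\alpha_{jr}\neq0$. For $a\ne0$, modulo polynomials in $x$,
$$\operatorname{sgn}(a)\,a^D\sigma\Big(\frac{x-t}{a}\Big)\equiv\sum_{j,r}\alpha_{jr}a^r(x-t-\theta_ja)_+^{D-r}.$$

Truncated powers are linearly independent modulo polynomials. Up to rescaling, the relations among one-input nodes modulo polynomials are therefore the relations among the vectors
$$\Phi(t,a)=\sum_{j=1}^L\Phi_j(t,a),\qquad \Phi_j(t,a)=\sum_{r\in S}\alpha_{jr}a^r[t+\theta_ja]\,\epsilon_r, \tag{3}$$
with $a\neq0$. Here the $\epsilon_r$ are the standard generators of $\mathbb R[\mathbb R]^S$. Formula (3) also defines $\Phi(t,0)$.

Write $\nabla_gF(\cdot)=F(\cdot+g)-F(\cdot)$. On a line of direction $(-\theta_j,1)$, the function $\Phi_j$ is a polynomial of degree less than $D$. Any $D$ differences in that direction annihilate it.

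### 6.3 Nets with One Input

The next proof adapts the classical elimination argument for linear functional equations; see [10] and [5, Theorem 3.4].

**Observation 6.3** There is an $e$ such that every $u(y;h_1,\dots,h_e)\epsilon_r$, with $r\in S$, is a short combination of values of $\Phi$.

*Proof.* Since $[h]\Phi(t,a)=\Phi(t+h,a)$, multiplication by $[h]-1$ at most doubles the size of a combination. In particular, if the claim holds for $r$ with one exponent, it holds with any fixed larger one.

We use downward induction on $r$. Suppose the exponent $e'$ works for all larger members of $S$, with $e'=0$ if there are none. Choose $j$ with $\alpha_{jr}\neq0$, and put $e_0=D(L-1)$. Given $h_1,\dots,h_{e_0}$, apply to $\Phi$ the differences with steps
$$\frac{h_i}{\theta_j-\theta_{l(i)}}\,(-\theta_{l(i)},1),$$
where $l(i)$ takes each value other than $j$ exactly $D$ times. Only $\Phi_j$ survives, and the $i$th step increases $y=t+\theta_ja$ by $h_i$.

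For fixed $y$, the result is a polynomial in $a$. Its $\epsilon_{r'}$-component has degree at most $r'$, and the coefficient of $a^{r'}$ there is $\alpha_{jr'}u(y;h_1,\dots,h_{e_0})$. The full coefficient of $a^r$ is therefore
$$\alpha_{jr}\,u(y;h_1,\dots,h_{e_0})\,\epsilon_r+\sum_{r'>r}f_{r'}\epsilon_{r'},$$
where each $f_{r'}$ has at most $2^{e_0}$ terms. By interpolation at $D$ values of $a$, this is a short combination of values of $\Phi$.

Multiply by $e'$ further factors $[h]-1$, and remove the terms with $r'>r$ by the induction hypothesis. The exponent $e_0+e'$ works for $r$. **QED**

Fix $d=e+D$ and put $U=\bigoplus_{r\in S}I_{\mathbb R}^{d-r}\epsilon_r$. We call the vectors $u(y;h_1,\dots,h_{d-r})\epsilon_r$ its *generators*. Extend $\Phi$ linearly to $\mathbb R[\mathbb R^2]$. Call $\rho\in\mathbb R[\mathbb R^2]$ *good* if it is short and $\Phi\rho$ is a short combination of generators.

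**Observation 6.4** Every $\rho$ with $\Phi\rho\in U$ is a sum of good elements.

*Proof.* **Step 1: Translation into moments.** Let $K=\mathbb Q(\theta_1,\dots,\theta_L)$. Consider any $K$-vector space $V$ with a $K$-linear map $\pi:V\to\mathbb R$. Define $\Phi_V:\mathbb R[V^2]\to\mathbb R[V]^S$ by (3), with $\pi(a)^r$ in place of $a^r$, and put $U_V=\bigoplus I_V^{d-r}\epsilon_r$. The case of interest is $V=\mathbb R$ with $\pi$ the identity.

The space $W=\mathbb R\otimes_{\mathbb Q}V$ is a module over $A=\mathbb R\otimes_{\mathbb Q}K$, and $\pi$ extends real-linearly to $W$. On $W^2$ define
$$\ell_j(w,w')=w+\hat\theta_jw',\qquad p(w,w')=\pi(w').$$
For $E\subseteq\{1,\dots,n\}$ with $|E|=r\in S$, define
$$T_E=\sum_j\alpha_{jr}T_{E,j}:(W^2)^{\otimes n}\longrightarrow W^{\otimes(n-r)},$$
where $T_{E,j}$ applies $p$ in the positions of $E$ and $\ell_j$ in the others. Let $Z_n(V)$ be the common kernel of these $T_E$. It is invariant under permutations of the positions.

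The tensor $T_EM_n(\rho)$ is the $(n-r)$th moment of the $\epsilon_r$-component of $\Phi_V\rho$. By Observation 6.2(a),
$$\Phi_V\rho\in U_V\iff M_n(\rho)\in Z_n(V)\text{ for all }n<d. \tag{4}$$

**Step 2: Finitely many patterns of moments.** Taking $V=K$, with $\pi$ the inclusion, defines $T_E$ on $(A^2)^{\otimes n}$. For $F\subseteq\{1,\dots,n\}$, let $Z_{n,F}$ be the common kernel there of the $T_E$ with $E\subseteq F$. This is a submodule of a free $A^{\otimes n}$-module of rank $2^n$.

Since $K$ is a finitely generated field, $A^{\otimes n}$ is a localization of a finitely generated real algebra, and so is noetherian. Fix a finite generating set of $Z_{n,F}$ for each $n<d$ and each $F$.

For $z\in(A^2)^{\otimes n}$ and $\mathbf w=(w_1,\dots,w_n)\in W^n$, let $z\cdot\mathbf w$ be the result of multiplying the $l$th factor of $z$ by $w_l$, for every $l$. Then
$$T_E(z\cdot\mathbf w)=\Big(\prod_{l\in E}\pi(w_l)\Big)\,(T_Ez)\cdot(w_l)_{l\notin E}. \tag{5}$$
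So $z\cdot\mathbf w\in Z_n(V)$ whenever $z\in Z_{n,F}$ and $\pi(w_l)=0$ for all $l\notin F$.

Now take $V=\mathbb R$, with a $K$-basis $\{1\}\cup\mathcal B$. The vectors $\hat1$ and $\hat v-v\hat1$, for $v\in\mathcal B$, form an $A$-basis of $W$. The map $\pi$ is $1$ on the first and $0$ on the others. Every tensor in $(W^2)^{\otimes n}$ is uniquely a finite sum $\sum z_{\mathbf w}\cdot\mathbf w$ over tuples of these basis vectors.

Put $F(\mathbf w)=\{l:w_l=\hat1\}$. By (5), $T_E$ kills the terms with $E\not\subseteq F(\mathbf w)$. The remaining tuples are determined by their entries outside $E$, so their images cannot cancel. Hence the tensor lies in $Z_n(\mathbb R)$ exactly when every $z_{\mathbf w}$ lies in $Z_{n,F(\mathbf w)}$.

The ring $A^{\otimes n}$ is spanned over $\mathbb R$ by products $\hat k_1\otimes\dots\otimes\hat k_n$ with $k_l\in K$, and these factors can be absorbed into $\mathbf w$. Therefore $Z_n(\mathbb R)$ is spanned over $\mathbb R$ by tensors
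$$z\cdot\mathbf w,\qquad w_l=\hat v_l-s_l\hat v_l',\qquad v_l=s_lv_l'\ \text{ for }l\notin F, \tag{6}$$
where $z$ is one of the fixed generators of some $Z_{n,F}$ and $v_l,v_l',s_l$ are real. The symmetrizations of these tensors span the symmetric tensors in $Z_n(\mathbb R)$.

**Step 3: A source of good elements.** Put $\tilde V=K^{2d+2}$ and fix a finite set $Q\subset\tilde V^2$. Suppose $\tilde\rho$ is supported on $Q$, and $\pi:\tilde V\to\mathbb R$ is such that $\Phi_{\tilde V}\tilde\rho\in U_{\tilde V}$.

The components of $\Phi_{\tilde V}\tilde\rho$ are supported on the finitely many points $t+\theta_ja$ with $(t,a)\in Q$. The elements of $U_{\tilde V}$ with this support form a finite-dimensional space that does not depend on $\pi$. This space lies in the span of a fixed finite set of generators of $U_{\tilde V}$.

Replace every point of $\tilde V$ by its image under $\pi$. This operation, written $\pi_*$, takes generators to generators and satisfies $\Phi\pi_*=\pi_*\Phi_{\tilde V}$. Thus $\pi_*\tilde\rho$ is good, with bounds that depend on $Q$ but not on $\tilde\rho$ or $\pi$.

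**Step 4: Realizing the moments.** Fix $2n$ standard basis vectors $f_l,f_l'$ of $\tilde V$. Given a tensor (6), choose $\pi$ with $\pi(f_l)=v_l$ and $\pi(f'_l)=v'_l$, and put $\tilde w_l=\hat f_l-s_l\hat f'_l$. Let $\zeta$ be the symmetrization of $z\cdot\tilde{\mathbf w}$. By (5), $\zeta\in Z_n(\tilde V)$.

As the data in (6) vary, $\zeta$ stays in a fixed finite-dimensional real space. Apply Observation 6.2(a) to a basis of this space. We obtain a fixed finite set $Q$ such that every $\zeta$ equals $M_n(\tilde\rho)$ for some $\tilde\rho$ supported on $Q$ whose other moments of order less than $d$ vanish.

By (4) and Step 3, $\pi_*\tilde\rho$ is good. Its $n$th moment is the symmetrization of (6), and its other moments of order less than $d$ vanish.

Now let $\Phi\rho\in U$. By (4) and Step 2, we can subtract good elements from $\rho$ until all its moments of order less than $d$ vanish. By Observation 6.2(a), the remainder is a combination of elements
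$$[g_0]\prod_{i=1}^d([g_i]-1),\qquad g_i\in\mathbb R^2.$$
Each is the image, under some $\pi_*$, of one fixed element: the same expression with the $2d+2$ basis vectors of $\tilde V$ as coordinates. That element has zero moments of order less than $d$. By (4) and Step 3, its images are good too. **QED**

**Observation 6.5** For every spline $\sigma$, the one-input nodes have short relations modulo polynomials.

*Proof.* This is trivial if $\sigma$ is a polynomial. Otherwise, Observations 6.2(b), 6.3 and 6.4 supply the three hypotheses of Observation 3.4. So the family of all $\Phi(t,a)$ has short relations.

It remains to discard the vectors with $a=0$. Evaluating
$$\prod_j\nabla_{(-\theta_j,1)}^D\,\Phi=0$$
at $(t,0)$ expresses $\Phi(t,0)$ as a short combination of values with $a\geq1$. Apply Observation 3.4 again, with the full family as $(u_t)$ and the subfamily $a\ne0$ as $(v_s)$. **QED**

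### 6.4 Nets with Several Inputs

The polynomials computed by one-input $\sigma$-nets form a finite-dimensional, translation-invariant space. They are therefore all the polynomials of degree at most some $D'$.

We apply Observation 3.4 modulo constants. The $v_s$ are the nodes $\sigma(\gamma)$, and the $u_t$ are the powers $(w\cdot x)^k$, with $w\in\mathbb R^m$ and $1\le k\le D'$.

*Hypothesis (i).* Different degrees are independent, so fix $k$ and write $\langle w\rangle$ for the formal symbol of $(w\cdot x)^k$. Lagrange interpolation in one coordinate of $w$, at $0,\dots,k$, gives relations of size at most $k+2$. Modulo these, $\langle w\rangle$ is a vector-valued polynomial in $w$. Modulo the further relations $\langle sw\rangle=s^k\langle w\rangle$, it is homogeneous of degree $k$.

The quotient space thus has dimension at most $\binom{m+k-1}{k}$. It maps onto the space of forms of degree $k$, which has exactly this dimension. So the listed relations span all relations.

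*Hypothesis (ii).* Substitute $w\cdot x$ into a fixed one-input net computing $x^k$.

*Hypothesis (iii).* Group a combination of nodes by direction, as $\sum_wf_w(w\cdot x)$ with pairwise nonparallel $w$. If the sum is a polynomial, so is each spline $f_w$. Otherwise the sum would fail to be smooth at a point of a break hyperplane of $f_w$ lying on no break hyperplane of another direction.

By Observation 6.5, each group is a sum of short combinations with polynomial values. Modulo constants, each such value is a combination of at most $D'$ powers of $w\cdot x$.

None of the bounds depends on $m$. We have proved:

**Theorem 2** *Every spline activation $\sigma$, in particular every piecewise linear one, is finitely based. That is, there is a number $B$ such that any two I-O equivalent $\sigma$-nets, of any widths and with any number of inputs, are connected by moves involving at most $B$ hidden nodes each.* ∎

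**Corollary 6.6** Every odd or even piecewise rational activation is finitely based.

*Proof.* Use Theorem 2 for splines, and Observation 5.1 with the sign flip otherwise. **QED**

### 6.5 Examples

Let $q\geq2$ be even, let $\lambda=2^{1/q}$, and put
$$\kappa_q(x)=\tfrac12\big(\mathrm{clip}(x)+\mathrm{clip}(\lambda x)\big).$$
This is an odd, nondecreasing sigmoid with four breakpoints. We bound its rule size using an invariant modeled on Dehn's. Algebraic conjugates play a similar part in Daróczy's theorem on functional equations [3] and in tilings by similar rectangles [7].

Dropping the factor $\frac12$, formula (3) becomes
$$\Phi(t,a)=[t-a]-[t+a]+\lambda[t-a/\lambda]-\lambda[t+a/\lambda].$$
Since $\kappa_q$ is bounded, every relation modulo polynomials is an identity. In the ring $\mathbb R\otimes_{\mathbb Q}\mathbb R$, define
$$\delta\Big(\sum c_i[t_i,a_i]\Big)=\sum c_i\otimes a_i,\qquad \Delta=1\otimes1+\lambda\otimes\lambda^{-1}.$$
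Terms with $a_i=0$ contribute to neither $\Phi$ nor $\delta$, and may be dropped. Direct calculation gives
$$M_1(\Phi\rho)=-2\,\Delta\,\delta(\rho). \tag{7}$$

**First:** Every identity $\rho$ of size less than $q$ has $\delta(\rho)=0$.

Indeed, (7) gives $(\lambda\otimes1)\delta(\rho)=-(1\otimes\lambda)\delta(\rho)$. Consider the rational vector space
$$\Big\{\sum c_if(a_i)\ :\ f:\mathbb R\to\mathbb Q\text{ is }\mathbb Q\text{-linear}\Big\}.$$
It has dimension less than $q$, and the preceding equation shows that it is closed under multiplication by $\lambda$. As $\lambda$ has degree $q$, the space is zero. Hence $\delta(\rho)=0$.

**Second:** Some identity has $\delta\neq0$.

Take $\rho_0=\sum_{i=0}^{q-1}(-\lambda)^i[0,\lambda^{-i}]$. Then $\delta(\rho_0)\ne0$, because $1,\lambda,\dots,\lambda^{q-1}$ are independent over $\mathbb Q$. Summing a geometric series gives
$$\Delta\,\delta(\rho_0)=1\otimes1-2\otimes\tfrac12=0.$$
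So $M_1(\Phi\rho_0)=0$. The moments of orders $0$ and $2$ also vanish, since $\Phi\rho_0$ changes sign under $[y]\mapsto[-y]$. Thus $\Phi\rho_0\in I^3_{\mathbb R}$.

With $D=1$ and $L=4$, the proof of Observation 6.3 expresses each $u(y;h_1,h_2,h_3)$ as a multiple of a third difference of $\Phi$. The map $\delta$ vanishes on third differences, because $\delta[t,a]$ is additive in $(t,a)$. Subtracting suitable third differences from $\rho_0$ gives the required identity.

Together with Theorem 2, this proves:

**Theorem 3** *For every even $q\geq2$, the four-breakpoint sigmoid $\kappa_q$ satisfies $q\le\beta(\kappa_q)<\infty$.* ∎

**Remark 6.7** The functions $\kappa_q$ converge uniformly to clip, yet no $\kappa_q$-net computes clip exactly. By (7), the equation $\Phi\rho=[-1]-[1]$ would make $\Delta$ invertible, and we have just seen that $\Delta$ is a zero divisor. □

## 7 Conclusion

The failure of uniqueness for piecewise linear activations is always explained by finitely many local rules. The same holds for all splines and for all odd or even piecewise rational activations. The size of the rules depends on the arithmetic of the slopes and breakpoints. Without parity, an average of two Elliott sigmoids can already have equivalences that no finite list explains.

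These results concern one hidden layer. We have not obtained an explicit bound in Theorem 2, or a criterion covering every piecewise rational activation without parity.
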